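# A General Reduction between Moment Assumptions in Stochastic Optimization, and Its Exact Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a stronger moment assumption on the gradient noise can reduce the oracle complexity of an optimization problem. Suppose a problem in $\mathbb R^d$ can be solved with $n$ stochastic gradients whenever the noise has a bounded $r$-th moment, where $r=\infty$ means almost surely bounded noise. We show that for every $1<p<r$ it can be solved with

$$O\Big(n\cdot\min\big\{n^{1-1/r},\sqrt{nd}\,\big\}^{\frac1{p-1}-\frac1{r-1}}\Big)$$

stochastic gradients that have only a bounded $p$-th moment. This bound is attained in every dimension, up to a factor depending only on $p$ and $r$. In particular, the gap between bounded noise and bounded variance is at most quadratic, and it is exactly quadratic for a class of smooth, Lipschitz, convex functions. The reduction treats the algorithm as a black box and builds on the mean-preserving coupling of Attia and Koren (2024).

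## 1 Introduction

Every guarantee in stochastic optimization comes with an assumption on the noise. The usual choices are an almost sure bound, a bound on the variance, or a bound on some other moment. Stronger assumptions simplify proofs, but it is less clear whether they make problems easier.

For the best-known function classes, at constant confidence, they do not help once the variance is finite. Lipschitz convex minimization takes $\Theta(\varepsilon^{-2})$ queries under both bounded noise and bounded variance (Nemirovski and Yudin, 1983). Arjevani et al. (2023) asked whether bounded noise helps in smooth nonconvex optimization, and a preprint of Jin (2026) reports that it does not. These results concern one class at a time, and they leave the general question open: *can an additional moment ever help beyond the second, and what is the most it can save?*

We answer this question for every pair of moments and every dimension. Our starting point is the idea of Attia and Koren (2024) that a rare correction can make a truncated oracle exactly unbiased without the algorithm noticing. They use it to simplify analyses under light tails. We use it to compare oracle complexities under polynomial tails. Combined with a second correction that is cheaper in low dimension, it gives a reduction whose cost we prove optimal up to constants.

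Our main example is a class of smooth, Lipschitz, convex functions on the unit ball whose complexity under an $r$-th moment bound is $\Theta(\varepsilon^{-r/(r-1)})$, *including for $r>2$*. It takes $\Theta(\varepsilon^{-2})$ queries under bounded variance, $\Theta(\varepsilon^{-4/3})$ under a bounded fourth moment, and $\Theta(\varepsilon^{-1})$ under bounded noise. By the reduction, no class has larger gaps.

The hard classes are constructed for this purpose. Our results identify the worst case over all classes and do not change the known rates for the standard ones.

### 1.1 Related work

**Reductions between noise models.** Attia and Koren (2024) replace a light-tailed oracle by a bounded oracle with the same mean, enlarging the noise scale by logarithmic factors. They exclude polynomial tails. The correction in Lemma 3(i) below is theirs.

The closest quantitative work we know is that of Chen et al. (2026) on log-concave sampling. They batch and clip stochastic gradients inside a specific sampler, and prove tail-dependent lower bounds on the cost of high accuracy in total variation. Our lower bounds concern optimization at constant confidence. For bandits, Hanneke and Wang (2024) extend their characterization of learnability from bounded to unbounded noise, and Brukhim et al. (2025) ask how noise affects query complexity across arbitrary classes. We know of no earlier tight comparison of moment assumptions over arbitrary classes of optimization problems.

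**Lower bounds from rare events.** Oracles that reveal their mean only rarely are a standard device (Nemirovski and Yudin, 1983; Arjevani et al., 2023). For $r\le2$, the exponent in our lower bound already follows from the classical heavy-tailed rates (see Vural et al., 2022), so the new range is $r>2$. Section 3.3 extends to vectors and general moments a weak-correlation problem that Gavinsky et al. (2019) introduced in Boolean query complexity; see also Ben-David and Blais (2020).

## 2 Main result

A *sampling oracle* $\mathcal O$ answers a query $x$ with a fresh random vector $\mathcal O(x)\in\mathbb R^d$, whose law depends only on $x$. We denote its mean by $\mu(x)$. We write $\mathcal A(\mathcal O,n)$ for the output of a possibly randomized algorithm that makes $n$ adaptive queries.

The norm $\|\cdot\|$ is Euclidean, $\|Z\|_{L_p}=(\mathbb E\|Z\|^p)^{1/p}$, and $\|Z\|_{L_\infty}$ is the essential supremum of $\|Z\|$. The conjugate exponent is $p^*=p/(p-1)$, with the conventions $\infty^*=1$ and $1/\infty=0$.

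**Definition 1 ($p$-oracle, complexity).** Let $p\in(1,\infty]$.

1. $\mathcal O$ is a **$p$-oracle** if $\|\mathcal O(x)-\mu(x)\|_{L_p}\le1$ for all $x$.
2. For a class $\mathcal F$ of differentiable functions on a common domain, $Q_p(\mathcal F,\varepsilon;\alpha)$ is the least query budget with which some algorithm finds an $\varepsilon$-minimizer with probability at least $\alpha$. The guarantee must hold for every $f\in\mathcal F$ and every $p$-oracle with mean $\nabla f$.

An $r$-oracle is a $p$-oracle whenever $p<r$, so $Q_r\le Q_p$. Our concern is the reverse inequality.

### 2.1 Main theorem

Fix $1<p<r\le\infty$, and let $c,C$ denote positive constants depending only on $p$ and $r$. Define

$$s=s(n,d)=\min\big\{n^{1/r^*},\sqrt{nd}\,\big\},\qquad\text{and note that}\qquad p^*-r^*=\frac1{p-1}-\frac1{r-1}.$$

**Theorem 1.** For all $n,d\ge1$ and $\delta\in(0,1)$ there is a simulator $\mathcal S$, depending only on $p,r,n,d,\delta$, with the following properties for every $p$-oracle $\mathcal O$ in $\mathbb R^d$.

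(i) $\mathcal S^{\mathcal O}$ answers each query using at most $C(s/\delta)^{p^*-r^*}$ calls to $\mathcal O$ in expectation.

(ii) There is an $r$-oracle $\widetilde{\mathcal O}$ with the same mean as $\mathcal O$ such that, for every algorithm $\mathcal A$, the outputs $\mathcal A(\mathcal S^{\mathcal O},n)$ and $\mathcal A(\widetilde{\mathcal O},n)$ can be coupled to agree with probability at least $1-\delta$.

The theorem assumes nothing about the query space, the mean, or the goal of the algorithm. Its consequence for optimization is sharp.

**Theorem 2.**

(i) Every class $\mathcal F$ in dimension $d$ with $Q_r(\mathcal F,\varepsilon;0.9)\le n$ satisfies
$$Q_p(\mathcal F,\varepsilon;2/3)\le C\,n\,s^{p^*-r^*}\le C\,n^{p^*/r^*}.$$

(ii) For every $d\ge1$ and $n\ge n_0(r)$, there are a finite class $\mathcal F$ of smooth functions on $\mathbb R^d$ and an $\varepsilon>0$ such that
$$Q_r(\mathcal F,\varepsilon;0.9)\le n\qquad\text{and}\qquad Q_p(\mathcal F,\varepsilon;2/3)\ge c\,n\,s^{p^*-r^*}.$$

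For part (i), apply Theorem 1 with $\delta=0.1$ and stop the run if it exceeds ten times the bound on its expected cost. By Markov's inequality, it succeeds with probability at least $0.7$. Part (ii) holds against all algorithms, whether or not they arise from a reduction. We prove it in Section 3.3 and prove Theorem 1 in Section 4.

### 2.2 Discussion and proof ideas

The obvious ways to improve an oracle do not suffice. Averaging preserves the mean but creates no new moments. Clipping creates moments but shifts the mean, and a guarantee for unbiased oracles says nothing about biased ones. Truncating $N$ samples at a level that none of them exceeds inflates the noise scale to about $N^{1/p}$.

We therefore proceed in two steps. First, we spend $O(\beta^{-(p^*-r^*)})$ samples on an estimate with a bounded $r$-th moment and bias at most $\beta$. For $r=\infty$ we use a sequential average, which avoids the logarithmic loss of a union bound.

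Second, we remove the bias in the analysis, in one of two ways.

- A correcting atom of probability about $\beta^{r^*}$ fits within the moment budget. It goes unnoticed over $n$ queries if $\beta\lesssim n^{-1/r^*}$.
- The simulator adds random signs to its answer, and a small tilt of those signs cancels the bias. The tilt costs $O(d\beta^2)$ in relative entropy, so it goes unnoticed if $\beta\lesssim1/\sqrt{nd}$.

The better option allows $\beta\approx1/s$.

The lower bounds rest on the difference between estimating a signal and seeing a trace of it. A $p$-oracle can conceal a mean of size $b$ completely for about $b^{-p^*}$ queries. An $r$-oracle can do so for only about $b^{-r^*}$ queries. After that, the empirical mean has a component of order at least $b$ along the true mean. This component may be mostly noise, but it still exposes the direction.

## 3 Examples

We begin with a simple use of the reduction and then give the two lower bounds. Both use the following *erasure* construction. Let $p\in(1,\infty]$, $\|v\|\le b\le\frac12$, and $Z\sim\mathrm{Bernoulli}(\pi)$ with $\pi=(2b)^{p^*}$. Then $Zv/\pi$ has mean $v$, and

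$$\|Zv/\pi-v\|_{L_p}\le b\,\pi^{-1/p^*}+b\le1. \tag{1}$$

Both also use the fact that noise is unlikely to cancel a signal that has accumulated for long enough. The proof is in Appendix A. Throughout, $A=10^6$.

**Lemma 1.** Let $r\in(1,\infty]$, and let $\zeta_1,\dots,\zeta_n$ be independent, centered, real random variables with $\|\zeta_i\|_{L_r}\le1$. If $H\ge An^{1/r}$, then
$$\Pr\Big(\Big|H+\sum_i\zeta_i\Big|<\frac H{50}\Big)\le0.08.$$

### 3.1 A prelude: from finite to infinite variance

Take $r=2$. Theorem 2(i) turns any $n$-query guarantee under bounded variance into an $O(n^{p/(2p-2)})$-query guarantee under a $p$-th moment bound, for $1<p<2$.

For Lipschitz convex minimization, the rate $\varepsilon^{-2}$ becomes $\varepsilon^{-p/(p-1)}$, which is the known optimal rate (Nemirovski and Yudin, 1983; Vural et al., 2022). For stationary points of smooth functions, Theorem 1 turns the rate $\varepsilon^{-4}$ of Ghadimi and Lan (2013) into $\varepsilon^{-2p/(p-1)}$. Here a direct analysis gives the better rate $\varepsilon^{-(3p-2)/(p-1)}$ (Zhang et al., 2020). The reduction is thus optimal in the worst case, but need not be for each class.

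### 3.2 Smooth convex optimization

We now show that a single convex class attains the bound $n^{p^*/r^*}$ for a whole range of moments at once.

**Theorem 3.** Let $p>1$ and $0<\varepsilon\le1/16$. There is a finite class $\mathcal F$ of convex, $1$-Lipschitz, $2$-smooth functions on the unit ball of $\mathbb R^d$, with $d=O(p^*\varepsilon^{-1}\log(1/\varepsilon))$, such that for every $r\in[p,\infty]$ and $\alpha\in[2/3,0.9]$,
$$Q_r(\mathcal F,\varepsilon;\alpha)=\Theta\big(\varepsilon^{-r^*}\big).$$
The constants in $\Theta$ depend only on $p$.

For $p=2$, this is a gap of $n$ versus $n^2$ between bounded noise and bounded variance, in dimension $O(n\log n)$. By Theorem 2(i), such a gap requires dimension $\Omega(n)$.

*Proof.* Let $b=4\varepsilon\le1/4$, $k=\lceil4000/b\rceil$ and $D=\lceil10^4b^{-p^*}\rceil$. We use the restricted isometry property of random sign matrices (Baraniuk et al., 2008). For some $d=O(k\log D)$, it provides unit vectors $u_1,\dots,u_D\in\mathbb R^d$ such that the Gram matrix of any $k$ of them has norm at most $3/2$. Consequently,

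$$\sum_{j\in J}\langle z,u_j\rangle^2\le\tfrac32\|z\|^2\quad\text{for all }z\text{ and }|J|\le k,\qquad\qquad|\langle u_i,u_j\rangle|\le\tfrac12\quad\text{for }i\ne j. \tag{2}$$

The class consists of the functions

$$f_u(x)=\varphi(\langle u,x\rangle),\qquad\varphi(t)=-bt+\big(t-\tfrac12\big)_+^2,\qquad u\in\{u_1,\dots,u_D\}.$$

On the unit ball they are convex, $1$-Lipschitz and $2$-smooth, with minimum value $-b/2-b^2/4$. Thus $u/2$ is an $\varepsilon$-minimizer, and every $\varepsilon$-minimizer satisfies $\langle u,x\rangle>1/4$.

*Lower bound.* Let $\pi=(2b)^{r^*}$ and $Z\sim\mathrm{Bernoulli}(\pi)$. By (1),
$$\mathcal O(x)=-\frac{bZ}{\pi}\,u+2\big(\langle u,x\rangle-\tfrac12\big)_+u$$
is an $r$-oracle with mean $\nabla f_u$. Draw $u$ uniformly, and consider an algorithm with $N\le1/(4\pi)$ queries.

Let $x_1,\dots,x_N$ be its queries, and $x_{N+1}$ its output, when all answers are zero. These points are independent of $u$. By (2), each has inner product above $1/4$ with at most $23$ of the $u_j$.

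Suppose that all $N$ draws of $Z$ vanish and that $\langle u,x_t\rangle\le1/4$ for all $t\le N+1$. Then the actual answers are all zero and the algorithm fails. Its success probability is therefore at most $N\pi+23(N+1)/D<1/3$. This gives $Q_r>\frac14(8\varepsilon)^{-r^*}$.

*Upper bound.* Fix any $r$-oracle. Query the origin $n=\lceil(A/b)^{r^*}\rceil$ times and let $\bar g$ be the average answer, so that $\mathbb E\bar g=-bu$. Form the list
$$J=\{j:|\langle\bar g,u_j\rangle|\ge b/50\}.$$
Since $nb\ge An^{1/r}$, Lemma 1 with $H=nb$ shows that $J$ contains the index of $u$ with probability at least $0.92$.

The list is also short. Lemma 4 below, with exponent $\min\{r,2\}$, gives
$$\mathbb E\|\bar g+bu\|\le3n^{-1/\max\{r^*,2\}}\le3\sqrt{b/A}.$$
Hence $\|\bar g\|\le b+\sqrt b/2\le\sqrt b$ with probability at least $0.994$. On this event $|J|<k$, since otherwise (2) would give $kb^2/2500\le3b/2$, contradicting the choice of $k$. The algorithm gives up if $J$ is empty or $|J|\ge k$.

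It remains to find $u$ in the list. The scalar $\langle\mathcal O(u_j),u_j\rangle$ has mean $1-b\ge3/4$ if $u_j=u$. Otherwise, by (2), its mean is at most $b/2\le1/8$. Average a number of such answers depending only on $p$, and compare the result with $1/2$. By Lemma 4 and Markov's inequality, this yields a coin with mean at least $3/4$ for the correct index and at most $1/4$ for every other index.

Given $K$ coins, median elimination finds one whose mean is within $1/4$ of the largest, with probability $0.99$, using $O(K)$ flips (Even-Dar et al., 2006). Apply it to $J$ and output $u_j/2$ for the selected $j$. The total cost is $O(n+k)=O(\varepsilon^{-r^*})$, and the failure probability is at most $0.08+0.006+0.01<0.1$. ∎

### 3.3 Tightness in every dimension

In low dimension we hide many directions and ask only for a weak correlation with them. The resulting functions are not convex.

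*Proof of Theorem 2(ii).* Choose $n_0$ so that $s\ge6A$ for all $n\ge n_0$ and all $d$. Set
$$b=\frac As\le\frac16,\qquad H=nb=A\max\big\{n^{1/r},\sqrt{n/d}\,\big\},\qquad\pi=(6b)^{p^*},\qquad N_0=\frac{n\,s^{-r^*}}{\pi}=\frac{n\,s^{p^*-r^*}}{(6A)^{p^*}}.$$

*The class.* The hidden parameter is $w=(w_1,\dots,w_n)$, where each $w_l\in\{\pm e_1,\dots,\pm e_d\}$. For $y\in(\mathbb R^d)^n$, let $|y|_r$ be the $\ell_r$ norm of $(\|y_1\|,\dots,\|y_n\|)$. Let $\mathcal Y$ be a finite $1$-net, in the norm $|\cdot|_1$, of the set $\{|y|_r\le200n^{1/r}\}$, chosen inside that set. Call $y\in\mathcal Y$ *correct* if
$$\Big|\sum_l\langle y_l,w_l\rangle\Big|\ge\frac H{100},$$
and let $I_w(y)$ be the indicator of this property.

Choose points $z_l$ for $l\in[n]$ and $z_y$ for $y\in\mathcal Y$, at mutual distances at least $3$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth and supported in the unit ball, with $\chi(0)=1$ and $\|\nabla\chi\|\le2$. With $\Delta=1/(20(N_0+1))$ and $\varepsilon=\Delta/2$, define

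$$f_w(x)=b\sum_{l=1}^n\langle w_l,x-z_l\rangle\,\chi(x-z_l)-\sum_{y\in\mathcal Y}\big(1+\Delta I_w(y)\big)\chi(x-z_y).$$

A correct $y$ always exists, for instance a net point nearest to $w$. Hence $z_y$ is a minimizer for every correct $y$, and every $\varepsilon$-minimizer lies within distance $1$ of such a point.

*An algorithm for $r$-oracles.* Query each $z_l$ once, and let $g_l$ be the answer. It has mean $bw_l$ and satisfies $\|g_l\|_{L_r}\le2$. By Markov's inequality, $|g|_r\le200n^{1/r}$ with probability at least $0.99$. By Lemma 1, $|\sum_l\langle g_l,w_l\rangle|\ge H/50$ with probability at least $0.92$.

On both events, rounding $g$ to a nearest $y\in\mathcal Y$ changes the sum by at most $1\le H/100$. Thus $z_y$ is a minimizer with probability at least $0.91$.

*A hard $p$-oracle.* Let $Z\sim\mathrm{Bernoulli}(\pi)$ and $Z'\sim\mathrm{Bernoulli}(2\Delta)$. The oracle answers as follows.

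- Within distance $1$ of $z_l$, it returns $Z\nabla f_w(x)/\pi$. Here $\|\nabla f_w(x)\|\le3b$, so (1) applies.
- Within distance $1$ of $z_y$, it returns $-(1+Z'I_w(y)/2)\nabla\chi(x-z_y)$. This is unbiased, with noise of norm at most $1$.
- Elsewhere, it returns $0$.

Draw $w$ uniformly and consider an algorithm with at most $N_0$ queries. Replacing every $Z'$ by $0$ changes its success probability by at most $2\Delta N_0\le0.1$, so we make this replacement. We also reveal $w_l$ whenever a query near $z_l$ has $Z=1$. The number $K$ of revealed indices satisfies $\mathbb EK\le N_0\pi=ns^{-r^*}$. Conditionally on everything the algorithm sees, the unrevealed $w_l$ remain independent and uniform.

Let $y$ be the element of $\mathcal Y$ for which the output is within distance $1$ of $z_y$, and put $y=0$ if there is none. By the inequalities of Hölder and Jensen,
$$\mathbb E\Big|\sum_{l\text{ revealed}}\langle y_l,w_l\rangle\Big|\le200\,n^{1/r}\,\mathbb EK^{1/r^*}\le\frac{200n}s=\frac{200H}A.$$

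The sum over the unrevealed indices has conditional mean zero and conditional standard deviation at most
$$\frac{|y|_2}{\sqrt d}\le\frac{200\max\{n^{1/r},\sqrt n\}}{\sqrt d}\le\frac{200H}A.$$

Therefore $\mathbb E|\sum_l\langle y_l,w_l\rangle|\le400H/A$, and $y$ is correct with probability at most $0.04$. After restoring $Z'$, the success probability is at most $0.14$. Hence $Q_p(\mathcal F,\varepsilon;2/3)>N_0$. ∎

## 4 Proof of main theorem

The proof rests on two lemmas, one for each step described in Section 2.2. Set $\eta=1/12$.

**Lemma 2.** Let $Y_1,Y_2,\dots$ be i.i.d. with mean $\mu$ and $\|Y_t-\mu\|_{L_p}\le1$, and let $\beta\in(0,1/8]$. There is a procedure that, given a point $a$ with $\|a-\mu\|\le\eta$, reads at most $M=C\beta^{-(p^*-r^*)}$ samples in expectation and returns $V$ with

$$\|V-\mu\|_{L_r}\le\tfrac14\qquad\text{and}\qquad\|\mathbb EV-\mu\|\le\beta. \tag{3}$$

**Lemma 3.** Let $V$ satisfy (3) with $\beta\in(0,1/8]$, and let $W$ be independent of $V$ and uniform on $\{\pm\frac1{4\sqrt d}\}^d$. Each of the following holds for some random vector $\widetilde V$ with $\mathbb E\widetilde V=\mu$ and $\|\widetilde V-\mu\|_{L_r}\le1$:

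(i) $\mathrm{TV}(\widetilde V,V+W)\le(2\beta)^{r^*}$;

(ii) $\mathrm{KL}(\widetilde V\,\|\,V+W)\le16d\beta^2$, provided that $\beta\le\frac1{4\sqrt d}$.

We derive the theorem first and prove the lemmas afterwards.

*Proof of Theorem 1.* Let $\beta=\delta/(8s)$, and let $M$ be as in Lemma 2. On a query $x$, the simulator takes three steps.

1. It uses $O(\log(4n/\delta))$ calls to find a point $a$ with $\|a-\mu(x)\|\le\eta$, except with probability $\delta/(4n)$. Appendix B recalls this standard step.
2. It runs Lemma 2 on fresh calls to obtain $V$. If the procedure asks for more than $4nM/\delta$ samples, the simulator interrupts it and sets $V=a$.
3. It returns $V+W$, with $W$ as in Lemma 3.

Step 2 costs at most $M+\frac\delta{4n}\cdot\frac{4nM}\delta=2M$ calls in expectation. Since $s\ge n^{1/\max\{r^*,2\}}$, step 1 also costs $O((s/\delta)^{p^*-r^*})$ calls. This proves (i).

Let $\mathcal O'$ be the oracle obtained by conditioning step 1 on success and never interrupting step 2. Given success in step 1, an interruption has probability at most $\delta/(4n)$. The answers of $\mathcal S^{\mathcal O}$ and $\mathcal O'$ to any query are therefore within $\delta/(2n)$ in total variation. Coupling round by round, their $n$-query transcripts are within $\delta/2$.

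The bounds (3) survive averaging over $a$, so Lemma 3 applies to $\mathcal O'(x)$ for every $x$. We define $\widetilde{\mathcal O}(x)$ to be the resulting $\widetilde V$, according to two cases.

- If $s=n^{1/r^*}$, use Lemma 3(i). The transcripts of $\widetilde{\mathcal O}$ and $\mathcal O'$ are within $n(2\beta)^{r^*}=(\delta/4)^{r^*}\le\delta/2$ in total variation.
- Otherwise $s=\sqrt{nd}$, so $\beta\le1/(8\sqrt d)$ and we use Lemma 3(ii). By the chain rule, the transcripts have relative entropy at most $16nd\beta^2=\delta^2/4$. By Pinsker's inequality, they are within $\delta/2$ in total variation.

In both cases $\widetilde{\mathcal O}$ is an $r$-oracle with mean $\mu$, and its transcript is within $\delta$ of that of $\mathcal S^{\mathcal O}$. A maximal coupling gives (ii). ∎

*Proof of Lemma 3.* Write $v=\mathbb EV-\mu$, and note that $\|W\|=1/4$.

For (i), let $\pi=(2\beta)^{r^*}$ and use an independent coin to set
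$$\widetilde V=\begin{cases}V+W&\text{with probability }1-\pi,\\[2pt]\mu-\frac{1-\pi}{\pi}\,v&\text{with probability }\pi.\end{cases}$$
Then $\mathbb E\widetilde V=\mu$, and the total variation distance is at most $\pi$. By Minkowski's inequality, $\|\widetilde V-\mu\|_{L_r}\le\frac12+\beta\pi^{-1/r^*}=1$.

For (ii), let $h=1/(4\sqrt d)$. Let $\widetilde W\in\{\pm h\}^d$ be independent of $V$, with independent coordinates satisfying
$$\Pr(\widetilde W_j=h)=\tfrac12(1-v_j/h).$$
This is well defined because $|v_j|\le\beta\le h$. Then $\widetilde V=V+\widetilde W$ has mean $\mu$, and $\|\widetilde V-\mu\|_{L_r}\le1/2$. By data processing, and by bounding the relative entropy of each coordinate by its $\chi^2$ divergence,
$$\mathrm{KL}(\widetilde V\,\|\,V+W)\le\mathrm{KL}(\widetilde W\,\|\,W)\le\sum_j\frac{v_j^2}{h^2}\le16d\beta^2.\qquad∎$$

Lemma 2 needs the following standard estimate, which we prove in Section 4.1.

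**Lemma 4.** If $\rho\in(1,2]$ and $X_1,\dots,X_N$ are i.i.d. with $\|X_t\|_{L_\rho}\le\kappa$, then
$$\mathbb E\Big\|\sum_t(X_t-\mathbb EX_t)\Big\|\le3\kappa N^{1/\rho}.$$

*Proof of Lemma 2.* Translate so that $a=0$. Then $\|\mu\|\le\eta$ and $\|Y_t\|_{L_p}\le2$. Let $\rho=\min\{p,2\}$.

**The case $r<\infty$.** Let $X_t$ be the projection of $Y_t$ onto the ball of radius $\lambda=(2^p/\beta)^{1/(p-1)}$, and let $V$ be the average of $X_1,\dots,X_m$. Then
$$\|\mathbb EV-\mu\|\le\mathbb E\big[\|Y_1\|\mathbf 1\{\|Y_1\|>\lambda\}\big]\le2^p\lambda^{1-p}=\beta.$$
Moreover $\mathbb E\|X_t\|^r\le2^p\lambda^{r-p}$, so $\|X_t-\mathbb EX_t\|_{L_r}\le4\lambda^{1-p/r}$.

The Hoffmann-Jørgensen inequality (see Ledoux and Talagrand, 1991, Theorem 6.20) states that independent centered vectors $\xi_t$ satisfy
$$\Big\|\sum_t\xi_t\Big\|_{L_r}\le K_r\Big(\mathbb E\Big\|\sum_t\xi_t\Big\|+\Big(\sum_t\mathbb E\|\xi_t\|^r\Big)^{1/r}\Big),$$
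where $K_r$ depends only on $r$. Together with Lemma 4, this gives
$$\|V-\mathbb EV\|_{L_r}\le K_r\big(6m^{-1/\rho^*}+4m^{-1/r^*}\lambda^{1-p/r}\big).$$
The right side is at most $1/8$ for some $m=O(\lambda^{(r-p)/(r-1)})=O(\beta^{-(p^*-r^*)})$. Since $\beta\le1/8$, this proves (3).

**The case $r=\infty$.** We form a weighted average whose weights shrink whenever the running sum strays too far. Using a random number of samples to keep an estimate both unbiased and in range is familiar from Bernoulli factories (Nacu and Peres, 2005). Set
$$\lambda=\beta^{-1/(p-1)},\qquad L=\lceil2^{\rho^*}\rceil,\qquad\theta_k=\frac\eta4\,2^{-k},\qquad m=\Big\lceil\max\Big\{\frac\lambda{\theta_0},\Big(\frac{6L}{\theta_0}\Big)^{\rho^*}\Big\}\Big\rceil,\qquad N_k=mL^k.$$

The procedure runs in stages $k=0,1,\dots$. Stage $k$ reads fresh samples and gives each one weight $1/N_k$. Let $S_j$ be the unweighted sum of the first $j$ samples of the current stage. After the $j$-th sample:

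- if the weights assigned in all stages so far sum to $1$, the procedure halts;
- otherwise, if $\|S_j\|>j\eta+\theta_kN_k$, it moves to stage $k+1$;
- otherwise, it continues stage $k$.

Let $U$ be the weighted sum of all samples read. The output $V$ is the projection of $U$ onto the ball of radius $2\eta$. In particular, $\|V-\mu\|\le3\eta=1/4$.

*Cost.* Since $N_k$ divides $N_{k+1}$, the total weight never jumps over $1$, and stage $k$ reads at most $N_k$ samples. Write $\xi_t=Y_t-\mu$. Moving from stage $k$ to stage $k+1$ requires a partial sum of the $\xi_t$ of that stage to have norm above $\theta_kN_k$. By Doob's maximal inequality and Lemma 4, this has conditional probability at most
$$\frac{3N_k^{1/\rho}}{\theta_kN_k}=\frac{3m^{-1/\rho^*}}{\theta_0}\Big(\frac2{L^{1/\rho^*}}\Big)^k\le\frac1{2L}.$$
The expected number of samples is thus at most $\sum_k(2L)^{-k}mL^k=2m=O(\beta^{-(p^*-1)})$. In particular, the procedure halts almost surely.

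*Bias.* Let $\omega_t$ be the weight of the $t$-th sample overall, with $\omega_t=0$ after halting. Each $\omega_t$ is determined by the earlier samples, and $\sum_t\omega_t=1$. Hence for every $g$ with $g(Y_1)$ integrable,

$$\mathbb E\sum_t\omega_t\,g(Y_t)=\mathbb E\,g(Y_1). \tag{4}$$

In particular, $\mathbb EU=\mu$.

Consider a stage $k$ that reads $j$ samples, the last of which has noise $\xi$. The stage did not end earlier, so $\|S_{j-1}\|\le(j-1)\eta+\theta_kN_k$. Since $\lambda\le\theta_kN_k$, it follows that
$$\frac{\|S_j\|}{N_k}\le\frac{j}{N_k}\,\eta+2\theta_k+\frac{\|\xi\|\mathbf 1\{\|\xi\|>\lambda\}}{N_k}.$$
The fractions $j/N_k$ sum to $1$ over the stages, and $\sum_k2\theta_k=\eta$. Therefore
$$\|V-U\|=(\|U\|-2\eta)_+\le\sum_t\omega_t\|\xi_t\|\mathbf 1\{\|\xi_t\|>\lambda\}.$$
By (4), the right side has expectation at most $\lambda^{1-p}=\beta$. Thus $\|\mathbb EV-\mu\|\le\beta$. ∎

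### 4.1 Proof of Lemma 4

By scaling, assume $\kappa=1$. Let $\lambda=N^{1/\rho}$ and split $X_t=X_t'+X_t''$, where $X_t'=X_t\mathbf 1\{\|X_t\|\le\lambda\}$. Then $\mathbb E\|X_t'\|^2\le\lambda^{2-\rho}$ and $\mathbb E\|X_t''\|\le\lambda^{1-\rho}$. Bounding the first centered sum by its standard deviation and the second by the triangle inequality gives
$$\mathbb E\Big\|\sum_t(X_t-\mathbb EX_t)\Big\|\le\sqrt{N\lambda^{2-\rho}}+2N\lambda^{1-\rho}=3\lambda.\qquad∎$$

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- A. Attia and T. Koren. A general reduction for high-probability analysis with general light-tailed distributions. arXiv preprint, 2024.
- R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 2008.
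- S. Ben-David and E. Blais. A tight composition theorem for the randomized query complexity of partial functions. *FOCS*, 2020.
- N. Brukhim, A. Pacchiano, M. Dudík, and R. Schapire. On the hardness of bandit learning. *COLT*, 2025.
- F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.
- E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
- D. Gavinsky, T. Lee, M. Santha, and S. Sanyal. A composition theorem for randomized query complexity via max-conflict complexity. *ICALP*, 2019.
- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.
- S. Hanneke and K. Wang. A complete characterization of learnability for stochastic noisy bandits. arXiv:2410.09597, 2024.
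- D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.
- J. Jin. A tight lower bound for smooth nonconvex stochastic optimization with bounded gradient noise. arXiv preprint, 2026.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 2005.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- I. Shevtsova. An improvement of convergence rate estimates in the Lyapunov theorem. *Doklady Mathematics*, 2010.
- N. M. Vural, L. Yu, K. Balasubramanian, S. Volgushev, and M. Erdogdu. Mirror descent strikes again: Optimal stochastic convex optimization under infinite noise variance. *COLT*, 2022.
- J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. Reddi, S. Kumar, and S. Sra. Why are adaptive methods good for attention models? *NeurIPS*, 2020.

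## Appendix A: Proof of Lemma 1

Let $\lambda=100n^{1/r}$, $\zeta_i'=\zeta_i\mathbf 1\{|\zeta_i|\le\lambda\}$ and $S=H+\sum_i\zeta_i'$. For $r=\infty$ the truncation has no effect. For $r<\infty$,
$$\Pr(\exists i:\zeta_i'\ne\zeta_i)\le n\lambda^{-r}\le0.01,\qquad|\mathbb ES-H|\le n\lambda^{1-r}\le n^{1/r}\le H/A.$$
It therefore suffices to show that $\Pr(|S|<H/50)\le0.07$. Let $\sigma^2$ be the variance of $S$.

If $\sigma\le H/4$, Chebyshev's inequality gives
$$\Pr(|S|<H/50)\le\frac{\sigma^2}{(0.97H)^2}<0.07.$$

If $\sigma>H/4$, we use the Berry–Esseen theorem. For independent centered $X_i$ of total variance $\sigma^2$, it bounds the Kolmogorov distance between $\sum_iX_i$ and $\mathcal N(0,\sigma^2)$ by $\sum_i\mathbb E|X_i|^3/\sigma^3$ (Shevtsova, 2010, proves this with an additional factor $0.56$). Our centered summands are bounded by $2\lambda$, so the distance is at most $2\lambda/\sigma$. The Gaussian density is at most $0.4/\sigma$, and hence
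$$\Pr(|S|<H/50)\le\frac{0.4}{\sigma}\cdot\frac H{25}+\frac{4\lambda}\sigma\le0.064+\frac{1600}A<0.07.\qquad∎$$

## Appendix B: Standard construction of the initial estimate

We recall the construction of Nemirovski and Yudin (1983), in the form used by Hsu and Sabato (2016), for step 1 of the simulator. By Lemma 4 and Markov's inequality, there is an $m_0$ depending only on $p$ such that the average of $m_0$ answers lies within $\eta/3$ of $\mu$ with probability at least $3/4$.

Compute $\ell=\lceil8\log(4n/\delta)\rceil$ independent such averages. Let $a$ be one that lies within $2\eta/3$ of more than half of them, counting itself. If there is none, take the first average.

By Hoeffding's inequality, more than half of the averages lie within $\eta/3$ of $\mu$, except with probability $e^{-\ell/8}\le\delta/(4n)$. On this event, each of those averages is an eligible choice of $a$. Since two majorities intersect, every eligible $a$ lies within $2\eta/3$ of one of them. Thus $\|a-\mu\|\le\eta$.
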